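# A Half-Plane Threshold for Power System Angle Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voltage magnitudes are known, the voltage angles of a power network can be estimated from one eigenvector and certified by one eigenvalue. These spectral methods have been claimed to succeed at every observable operating point once the noise is small. This paper asks at which operating points they really do. When every bus injection is metered, the answer depends on the complex numbers $y_{ik}v_iv_k$, formed from the admittance of each line and the voltages at its ends. If these numbers lie in a closed half-plane, then observability implies stable spectral recovery and exact certification at low noise. If they may occupy any wider sector, then recovery is NP-hard and certification is coNP-hard, even with bounded degrees, vanishing noise, and an observability margin bounded away from zero. For inductive networks, we obtain two sharp thresholds in the spread of the bus angles. The spectral guarantee ends at $90^\circ$, and tractable recovery ends when the angles can wind around a cycle.

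## I. Introduction

Grid operators rely on Power System State Estimation (PSSE) to infer bus voltages from power and magnitude readings. The angles are the difficult part, because conventional meters do not report them and the least-squares problem that determines them is nonconvex. The classical test of whether the readings suffice is observability, a rank condition on the measurement Jacobian [3], [4].

Guzel and Zhang [1] recast the angle subproblem as phase synchronization, which yields a spectral initializer and a spectral certificate of global optimality. They speculated that these methods work as soon as the readings contain enough information. Guzel, McRae, and Zhang [2] then bounded the effect of noise in terms of a singular value $\sigma$ of the noiseless synchronization matrix, and identified $\sigma$ with the classical observability margin $\rho$.

This identification, [2, Lem. 4], is incorrect. The two quantities minimize the same norm, but $\rho$ does so over real vectors and $\sigma$ over complex vectors. A six-bus ring already has $\rho\ge1/2$ and $\sigma=0$. The perturbation bounds stated in terms of $\sigma$ are unaffected, but we are left without a physical condition that makes $\sigma$ positive. At which operating points does the eigenvector see what the Jacobian sees? Where it does not, can another efficient method take its place?

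We answer both questions in terms of one angle, the *aperture*
$$
\Phi:=\text{the opening of the narrowest closed sector containing every } y_{ik}v_iv_k .
$$
Here $y_{ik}$ is the admittance of line $\{i,k\}$, and neither voltage is conjugated. Suppose that every bus injection is metered, as in the experiments of [1]. In Section IV we prove that $\Phi\le\pi$ implies
$$
\frac{\rho^2}{5\Lambda}\le\sigma\le\rho,
$$
where $\Lambda$ is the norm of a weighted network Laplacian. The square cannot be removed. In Section V we show that beyond $\pi$ the network can *resonate*, meaning that $\sigma=0$. Both spectral methods can then fail at arbitrarily small noise, although the readings determine the angles uniquely. In Section VI we show that allowing any aperture above $\pi$ makes recovery NP-hard and certification coNP-hard, with $\rho$ bounded below by a constant.

Measured by aperture, the spectral methods are therefore optimal: under standard complexity assumptions, no efficient method covers a wider range. The restriction is also a global one. A uniform $30\times30$ mesh resonates although no line angle exceeds $8.5^\circ$.

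The closest mathematical antecedent is the half-plane property of the spanning-tree polynomial, in the form given by Choe, Oxley, Sokal, and Wagner [5, Thm. 1.1]. It says that a connected Laplacian with weights in an open half-plane has nullity one, and we use its energy argument. Conic relaxations of PSSE have recovery guarantees for small angles or for flow meters on a spanning tree [6], [7]. On the negative side, AC feasibility is NP-hard [8], [9], and Taylor [10] showed that it is NP-hard to detect nonzero stable states of the weighted Kuramoto model. Like Taylor, we store bits in the orientations of parallel paths. Those results leave some bus quantities unspecified and give no bound on conditioning. Ours hold when active power, reactive power, and magnitude are given at every bus, and the Jacobian is uniformly well conditioned.

### Notation

We write $\mathrm j=\sqrt{-1}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the standard basis. The product $\odot$, division, modulus, and conjugation of vectors act entrywise. Unmarked norms are Euclidean for vectors and spectral for matrices.

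## II. Background

### A. Network and measurements

The network is a connected graph on $n\ge2$ buses with admittance matrix $Y$. Its lines are the pairs $\{i,k\}$ with $y_{ik}:=-Y_{ik}\ne0$. The true voltage is $v=u\odot x_{\rm gnd}$, where $u>0$ and $x_{\rm gnd}=\exp(\mathrm j\theta)$. The injections and their readings are
$$
s(v)=v\odot\overline{Yv},\qquad \tilde s=s(v)+\epsilon .
$$

**Assumption 1.** The matrix $Y$ satisfies $Y=Y^T$, and $u$ is known. Each metered bus reports its complex injection, with unit weight.

A diagonal $0/1$ matrix $P$ selects the metered buses. The network is *fully metered* if $P=I$. It is *lossless* if $Y$ is purely imaginary, in which case we write $y_{ik}=-\mathrm jb_{ik}$. It is *inductive* if, in addition, every $b_{ik}>0$.

A *line angle* is the distance on the circle between the angles at the two ends of a line. The *spread* $\Delta$ is the length of the shortest arc containing all bus angles. The RMSE of an estimate is its root-mean-square angle error, taken modulo $2\pi$ and minimized over a common shift.

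### B. Spectral initialization and certification

Let $U=\operatorname{Diag}(u)$ and $C=P[UYU-\operatorname{Diag}(\overline{\tilde s})]$. On the torus $\mathbb C_1^n$ of vectors with unit-modulus entries,
$$
P\,\overline{\big(s(u\odot x)-\tilde s\big)}=\bar x\odot Cx. \tag{1}
$$
The least-squares problem is therefore [1]
$$
\min_{x\in\mathbb C_1^n} f(x):=\|Cx\|^2. \tag{P}
$$
Spectral initialization returns the entrywise arguments of a bottom eigenvector of $C^*C$. Spectral certification accepts $x$ if
$$
S(x):=C^*C-\operatorname{Diag}\big(\operatorname{Re}(\bar x\odot C^*Cx)\big)\succeq0 .
$$
This test is sound, because $a^*S(x)a=f(a)-f(x)$ for all $a\in\mathbb C_1^n$.

### C. Two margins

Let $C_0$ denote $C$ at $\epsilon=0$, so that $C_0x_{\rm gnd}=0$. The *spectral margin* $\sigma$ is the second smallest singular value of $C_0$. The *observability margin* is
$$
\rho:=\min\Big\{\Big\|P\frac{\partial s}{\partial\theta}\,\xi\Big\|:\ \xi\in\mathbb R^n,\ \xi\perp\mathbf 1,\ \|\xi\|=1\Big\}.
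$$
This is the classical margin in the limit of exact magnitudes, as computed in [2]. The network is observable if $\rho>0$.

## III. Angle Estimation as a Complex Laplacian

### A. Reduction to line weights

Assign each line the weight $w_{ik}:=y_{ik}v_iv_k$, and define
$$
W:=\sum_{\{i,k\}}w_{ik}(e_i-e_k)(e_i-e_k)^T,\qquad
L:=\sum_{\{i,k\}}|w_{ik}|(e_i-e_k)(e_i-e_k)^T .
$$
Let $\lambda$ and $\Lambda$ be the second smallest and the largest eigenvalue of $L$. Neither depends on the angles. For an inductive network, $\lambda$ is the observability margin of the DC model.

**Lemma 1.** *Let $X=\operatorname{Diag}(x_{\rm gnd})$. Then $XC_0X=PW$, and*
$$
\rho=\min_{\substack{\xi\in\mathbb R^n,\ \xi\perp\mathbf 1\\ \|\xi\|=1}}\|PW\xi\|,\qquad
\sigma=\min_{\substack{z\in\mathbb C^n,\ z\perp\mathbf 1\\ \|z\|=1}}\|PWz\| .
$$
*In particular, $\sigma\le\rho$.*

*Proof.* Let $V=\operatorname{Diag}(v)$. Since $X^2\bar v=v$,
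$$
XC_0X=P[VYV-\operatorname{Diag}(v\odot Yv)].
$$
The bracketed matrix has off-diagonal entries $-w_{ik}$ and zero row sums, so it equals $W$. As $X$ is unitary and $W\mathbf 1=0$, the formula for $\sigma$ follows. Differentiating (1) with $\epsilon=0$ along $x_{\rm gnd}\odot\exp(\mathrm jt\xi)$ gives $\mathrm j\bar XC_0X\xi=\mathrm j\bar X^2PW\xi$. This proves the formula for $\rho$. ∎

### B. The two margins differ

For a lossless network and real $\xi$, direct expansion gives
$$
\xi^T\operatorname{Re}(\mathrm j\bar X^2W\xi)=\sum_{\{i,k\}}b_{ik}u_iu_k\cos(\theta_i-\theta_k)(\xi_i-\xi_k)^2. \tag{2}
$$
Hence a fully metered inductive network with line angles at most $\delta<\pi/2$ is always observable, with
$$
\rho\ge\lambda\cos\delta. \tag{3}
$$

Now take a six-bus ring with unit susceptances and $v_k=e^{\mathrm jk\pi/3}$, a classical loop-flow state [11]. Here $\lambda=1$, so $\rho\ge1/2$. But $\bar v$ produces the same injections as $v$, so it is a second null vector of $C_0$, and $\sigma=0$. The proof of [2, Lem. 4] fails where it equates a minimum over real directions with a singular value of a complex Jacobian.

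### C. Scope of Assumption 1

Symmetry of $Y$ allows losses, shunts, series capacitors, and real transformer taps. It excludes phase shifters. Branch meters would append rows to $C_0$ that annihilate $x_{\rm gnd}$, and so could only increase $\sigma$.

If the arguments of the line admittances lie in an arc of length $\Psi$, then
$$
\Phi\le2\Delta+\Psi. \tag{4}
$$
Thus $\Phi\le\pi$ holds up to a spread of $90^\circ$ in an inductive network. It holds up to $67.5^\circ$ if the resistance of each line lies between zero and its reactance.

## IV. Recovery and Certification Inside the Half-Plane

When the weights lie in a half-plane, complex directions cannot be much less observable than real ones.

**Theorem 2 (Spectral margin).** *Let the network be fully metered. If $\Phi\le\pi$, then*
$$
\frac{\rho^2}{5\Lambda}\le\sigma\le\rho. \tag{5}
$$
*If $\Phi<\pi$, then also*
$$
\lambda\cos(\Phi/2)\le\sigma\le\frac{\lambda}{\cos(\Phi/2)}. \tag{6}
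$$

*Proof.* Multiply $W$ by a unit scalar so that $|\arg w_{ik}|\le\Phi/2$ on every line. Summing over lines gives, for all $a,z\in\mathbb C^n$,
$$
\operatorname{Re}(z^*Wz)\ge\cos(\Phi/2)\,z^*Lz,\qquad |a^*Wz|^2\le(a^*La)(z^*Lz). \tag{7}
$$
In particular, $\sigma\le\|W\|\le\Lambda$.

Write $W=R+\mathrm jQ$ with $R,Q$ real symmetric, so that $0\preceq R\preceq L$. Let $z$ attain $\sigma$ in Lemma 1. Then $z^*Rz\le\sigma$, and therefore
$$
\|Rz\|^2\le\Lambda\sigma,\qquad \|Qz\|\le\sigma+\|Rz\|\le2\sqrt{\Lambda\sigma}.
$$
Both $\operatorname{Re}z$ and $\operatorname{Im}z$ are real and orthogonal to $\mathbf 1$, so
$$
\rho^2\le\|W\operatorname{Re}z\|^2+\|W\operatorname{Im}z\|^2=\|Rz\|^2+\|Qz\|^2\le5\Lambda\sigma .
$$
This proves (5). The first inequality of (7) gives the lower bound in (6).

For the upper bound, let $a$ be a unit eigenvector of $L$ for $\lambda$. Since $\sigma>0$ and $\mathbf 1^TW=0$, we can solve $Wz=a$ with $z\perp\mathbf 1$. The second inequality of (7) gives $z^*Lz\ge1/\lambda$. The first then gives $\|z\|\ge|z^*Wz|\ge\cos(\Phi/2)/\lambda$. Finally, $\sigma\le1/\|z\|$. ∎

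So, well inside the half-plane, the spectral margin is comparable to the DC margin $\lambda$. It can be far smaller than $\rho$.

For example, take a path with unit susceptances, unit magnitudes, and angles $0,0,\delta,\delta,0,0,\dots$, where $0<\delta<\pi/2$. Consecutive weights differ in argument by $\delta$. Thus $|(W\xi)_i|\ge\sin\delta\,|\xi_{i+1}-\xi_i|$ for real $\xi$ and $i<n$, and $\rho^2\ge\lambda\sin^2\delta$. Since $\Phi=2\delta$ and $\lambda\asymp n^{-2}$, Theorem 2 gives $\sigma\asymp n^{-2}$ and $\rho\asymp n^{-1}$. The square in (5) is therefore necessary.

Combining Theorem 2 with perturbation arguments like those of [2, Lems. 3 and 8] gives guarantees in physical quantities.

**Corollary 3 (Recovery and certification).** *Let the network be fully metered and observable, with $\Phi\le\pi$. Set*
$$
\sigma_0:=\max\{\rho^2/(5\Lambda),\ \lambda\cos(\Phi/2)\}.
$$
*Then spectral initialization has RMSE at most $2\sqrt2\,\pi\|\epsilon\|_\infty/\sigma_0$. If $\|\epsilon\|\le\sigma_0^2/(4\Lambda)$, then the minimizer of (P) is unique up to phase, and the spectral certificate accepts it.*

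The proof is in Appendix A.

## V. Resonance Outside the Half-Plane

The half-plane condition cannot be relaxed on any topology, except by imposing it separately on each block. A *block* is a bridge or a maximal 2-connected subgraph.

**Theorem 4 (Resonance).** *Fix a fully metered graph, the voltage $v$, and the argument of each line admittance. Suppose that no two weights in one block point in opposite directions. Then $\sigma>0$ for every choice of the moduli $|y_{ik}|>0$ if and only if each block has aperture less than $\pi$.*

The proof is in Appendix B. It shows that resonances are the zeros of a nonzero polynomial in the moduli. Exact resonance is thus exceptional, which is consistent with the successful experiments in [1], [2]. Fully metered radial networks never resonate.

Resonance does not require uneven lines or loop flows. Consider an $a\times a$ square mesh with unit susceptances, and let every bus in column $k$ have voltage $e^{\mathrm jk\delta}$. This describes a uniform power transfer across the mesh. Define $G\in\mathbb C^{(a-1)\times a}$ by
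$$
(Gz)_k=e^{\mathrm j\delta/2}z_k-e^{-\mathrm j\delta/2}z_{k+1},
$$
and let $L_a$ be the Laplacian of the path on $a$ vertices. Then
$$
\mathrm jC_0=G^TG\otimes I+I\otimes L_a,
$$
because both sides annihilate $v$ and agree off the diagonal.

The matrix $GG^T$ is tridiagonal with entries $-1,\ 2\cos\delta,\ -1$. Hence $G^TG$ has the eigenvalue $2\cos\delta-2\cos(\pi/a)$, while $L_a$ has the eigenvalue $2-2\cos(\pi/a)$. A second null vector of $C_0$ appears when these cancel:
$$
\cos\delta=2\cos(\pi/a)-1 .
$$
For $a=30$ this gives $\delta\approx8.49^\circ$, where (3) still guarantees $\rho\ge0.98\lambda$.

On a ring, resonance is possible as soon as the spread exceeds $90^\circ$, and it defeats both spectral methods.

**Proposition 5 (Failure beyond $90^\circ$).** *Let $\delta\in(0,\pi/2)$ and $\Delta\in(\pi/2,\pi)$. There is a fully metered, observable, inductive ring with line angles at most $\delta$ and spread $\Delta$ that has the following properties.*

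1. *The noiseless readings determine $x_{\rm gnd}$ up to phase on all of $\mathbb C_1^n$.*
2. *Along some sequence $\epsilon\to0$, the bottom eigenvalue of $C^*C$ is simple, and the error of the spectral initializer across one line tends to $180^\circ$.*
3. *Along another such sequence, $x_{\rm gnd}$ is the unique minimizer of (P) up to phase, and the spectral certificate rejects it.*

The proof is in Appendix C. The speculation in [1] is therefore false in general, even with full metering.

## VI. Hardness Outside the Half-Plane

It remains to ask whether a better algorithm could go further. Call a network with its operating point *$c$-regular* if it is lossless, has unit voltage magnitudes and degrees at most nine, and satisfies
$$
\tfrac12\le|y_{ik}|\le1,\qquad \rho\ge c,\qquad\lambda\ge c .
$$
Fix any $\beta>0$ and any integer $N\ge5$. We consider three classes.

- **(A)** The network is fully metered, $\Phi\le\pi+\beta$, and $\Delta\le\beta$.
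- **(B)** The network is fully metered, with identical inductive lines. The line angles are at most $\delta=2\pi/N$, and $\Delta\le2\pi-\delta$.
- **(C)** The network has identical inductive lines, $\Delta\le\beta$, and at most $\beta n$ unmetered buses.

An *exact fit* is a point of $\mathbb C_1^n$ at which $f=0$.

**Theorem 6 (Hardness of recovery).** *For each class there is $c>0$, depending only on $\beta$ or $N$, with the following property. Suppose that a polynomial-time algorithm, given the network and noiseless readings of any $c$-regular member, returns angles within RMSE $c$ of some exact fit. Then $\mathrm P=\mathrm{NP}$. If it does so only when the exact fit is unique up to phase, then $\mathrm{NP}=\mathrm{RP}$.*

**Theorem 7 (Hardness of certification).** *Fix one of the classes, its constant $c$, and any integer $p\ge2$. Given a $c$-regular member, including its true voltage, and readings with $\|\epsilon\|\le n^{-p}$, it is coNP-hard to decide whether $x_{\rm gnd}$ minimizes (P). Hence, unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size, efficiently checkable certificates covers all global minimizers of these instances.*

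The proofs are in Appendices D–F. The data are rational for (A) and (C), and lie in a fixed number field for (B).

Class (A), whose hard members use series capacitors, completes the dichotomy. A fully metered $c$-regular network with $\Phi\le\pi$ has $\Lambda\le18$, and so $\sigma\ge c^2/90$. Corollary 3 then gives recovery and certification at a noise norm independent of $n$. Both become intractable once $\pi$ is replaced by $\pi+\beta$.

Class (C) shows that full metering matters. Its aperture is at most $2\beta$, yet leaving an arbitrarily small fraction of the buses unmetered makes the problem hard.

Class (B) is also sharp, by a known convexity argument [12], [13] that we recall. Consider a fully metered inductive network with line angles at most $\delta<\pi/2$ and $\Delta<2\pi-\delta$. Represent the angles in a real interval of length $\Delta$. Their real differences across lines are then at most $\delta$.

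Let $\psi=-\cos$ on $[-\delta,\delta]$, and extend it with constant second derivative. The active power equations say that $\theta$ is a stationary point of
$$
\sum_{\{i,k\}}|w_{ik}|\,\psi(\theta_i-\theta_k)-\operatorname{Re}(\tilde s)^T\theta
$$
when $\epsilon=0$. On $\mathbf 1^\perp$, the Hessian has eigenvalues in $[\lambda\cos\delta,\Lambda]$, so gradient descent recovers $\theta$ at a linear rate.

For fully metered inductive networks with line angles at most $\delta=2\pi/N$, we thus have three regimes.

| Permitted spread | Spectral methods | Noiseless recovery |
|---|---|---|
| $\Delta\le90^\circ$ | succeed at low noise | one eigenvector |
| $90^\circ<\Delta<360^\circ-\delta$ | can fail at arbitrarily low noise | convex minimization |
| $\Delta\ge360^\circ-\delta$ | can fail at arbitrarily low noise | NP-hard |

## VII. Conclusions

Observability is a local property. For fully metered networks, it becomes a global guarantee when the weights $y_{ik}v_iv_k$ lie in a half-plane, and the spectral methods then deliver that guarantee. For any wider sector, no efficient method does so under standard complexity assumptions.

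Our negative results are worst-case statements. The hard networks contain expanders, which keep their margins constant but do not resemble real grids. We have not measured how close real grids come to resonance. It also remains open which placements of branch meters preserve an analogue of (5) when some injections are unmetered.

## Appendix: Proofs

### A. Recovery and certification (Corollary 3)

We have $\sigma\ge\sigma_0$ and $C=C_0-\operatorname{Diag}(\bar\epsilon)$. Let $a$ be a bottom eigenvector of $C^*C$ with $\|a\|^2=n$. Since $\|Ca\|\le\|Cx_{\rm gnd}\|=\|\epsilon\|$, we get $\|C_0a\|\le2\sqrt n\|\epsilon\|_\infty$. The component of $a$ orthogonal to $x_{\rm gnd}$ therefore has norm at most $2\sqrt n\|\epsilon\|_\infty/\sigma$.

After aligning phases, $\|a-x_{\rm gnd}\|$ is at most $\sqrt2$ times this norm. Projection to the torus at most doubles the distance, by the triangle inequality. Passing from chords to arcs costs a factor $\pi/2$. This proves the RMSE bound.

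Now assume the bound on $\|\epsilon\|$, which implies $\|C-C_0\|\le\sigma/4\le\Lambda/4$. Let $x$ minimize (P). Stationarity makes $\bar x\odot C^*Cx$ real, so $S(x)x=0$. Moreover,
$$
\|C^*Cx\|_\infty\le\|C\|\,\|\epsilon\|\le\tfrac5{16}\sigma^2 .
$$
By Weyl's inequality, the second smallest eigenvalue of $S(x)$ is at least $\frac9{16}\sigma^2-\frac5{16}\sigma^2>0$. Thus $S(x)\succeq0$, with kernel spanned by $x$. Uniqueness follows from $a^*S(x)a=f(a)-f(x)$ on the torus. ∎

### B. Resonance (Theorem 4)

Write $w_e=t_e\omega_e$, with $|\omega_e|=1$ fixed and $t_e>0$ free. For a connected multigraph $H$, let $T_H(t)$ be the sum over spanning trees of the products of their weights.

The rows and columns of $W$ sum to zero. So $\sigma=0$ exactly when deleting the last row and column leaves a singular matrix. By the matrix-tree theorem, this means that the polynomial $T$ of the network vanishes. This polynomial is the product of the polynomials of the blocks. If each block has aperture below $\pi$, then (6), applied to each block, shows that no factor vanishes.

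Conversely, let a block have aperture at least $\pi$. Then $0$ lies in the convex hull of its directions $\omega_e$. No two are opposite, so Carathéodory's theorem gives three directions, pairwise independent over $\mathbb R$, with a vanishing positive combination.

We use Tutte's theorem [14, Thm. 4.3.1]: for any element of a connected matroid, its deletion or its contraction is connected. We can therefore remove all other lines of the block, one at a time, while keeping the cycle matroid connected. What remains is three parallel lines or a triangle, with respective polynomials
$$
\sum_{e=1}^3t_e\omega_e\qquad\text{and}\qquad w_1w_2w_3\sum_{e=1}^3\bar\omega_e/t_e .
$$
Each has a *regular zero*, meaning a zero with $t>0$ at which the real differential maps onto $\mathbb C$.

Now restore the lines in reverse order, using $T_H=T_{H\setminus e}+w_eT_{H/e}$. If $e$ was deleted, take $t_e$ small. If it was contracted, take $t_e$ large and divide by $w_e$. Either way, the new function is a $C^1$-small perturbation of the old one near its regular zero. The implicit function theorem supplies a regular zero of $T_H$. By induction, the polynomial of the block has a zero with $t>0$. ∎

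### C. Failure beyond $90^\circ$ (Proposition 5)

Take unit magnitudes. Let the angles around the ring rise from $0$ to $\Delta$ and return, in steps of at most $\delta$. Place buses $1,2,3$ at angle $0$, two consecutive buses at $\Delta/2$, and two at $\Delta$. Write $x=x_{\rm gnd}$.

If line $\{k,k+1\}$ has reactance $t_k$, its weight satisfies $1/w_k=\mathrm jt_ke^{-\mathrm j(\theta_k+\theta_{k+1})}$. Every complex number is a strictly positive combination of $1$, $e^{-\mathrm j\Delta}$, and $e^{-2\mathrm j\Delta}$. We can therefore choose all $t_k>0$ so that $\sum_k1/w_k=0$. The ring is observable by (3).

The equation $Wz=0$ says that $w_k(z_{k+1}-z_k)$ is independent of $k$. So $\ker W$ is spanned by $\mathbf 1$ and a vector $z$ with $z_{k+1}-z_k=1/w_k$. The points $z_1,z_2,z_3$ are distinct and collinear.

*Claim 1.* Every nonconstant vector in $\ker W$ has three distinct collinear entries, and so is not in $\mathbb C_1^n$. The claim follows from $\ker C_0=X\ker W$.

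*Claim 2.* Pick $\zeta$ on the segment from $z_1$ to $z_2$, different from every $z_k$. Set $a^0=x\odot(z-\zeta\mathbf 1)$. This is a null vector of $C_0$ with no zero entry, and its first two entries point in opposite directions.

For $a$ near $a^0$, take $\bar\epsilon=(C_0a)/a$, which tends to zero as $a\to a^0$. Then $Ca=0$, and $\operatorname{Diag}(a)C\operatorname{Diag}(a)$ is the ring Laplacian with weights $-\mathrm ja_ka_{k+1}/t_k$. Its nullity is one unless $\sum_kt_k/(a_ka_{k+1})=0$. This rational function is nonzero at $a=\mathbf 1$, and hence on a dense set. Letting $a\to a^0$ within that set proves the claim, since $\theta_1=\theta_2$.

*Claim 3.* The $z_k$ do not lie on a circle, so $|z|^2$ is not in the real span of $\mathbf 1$, $\operatorname{Re}z$, and $\operatorname{Im}z$. Let $\mu$ be its component orthogonal to that span. Then $\mu^T|z|^2>0$ and $x\odot\mu\perp\ker C_0$. Hence $x\odot\mu=C_0^*(x\odot r)$ for some $r$.

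Take $\epsilon=-\tau\bar r$ with $\tau>0$, so that $C=C_0+\tau\operatorname{Diag}(r)$. We compute
$$
\bar x\odot C^*Cx=\tau\mu+\tau^2|r|^2,\qquad
(x\odot z)^*S(x)(x\odot z)=-\tau\mu^T|z|^2<0 .
$$
Thus the certificate rejects $x$. On the other hand, for $a\in\mathbb C_1^n$,
$$
f(a)-f(x)=\|C_0a\|^2+2\tau\operatorname{Re}\big[(r\odot a)^*C_0a\big].
$$
Let $d$ be the distance from $a$ to $x$ modulo phase. By Claim 1, $\rho>0$, and compactness, the first term is at least a positive constant times $d^2$.

The second term is smooth, invariant under a common phase, and zero at $x$. Its derivative there along $\mathrm jx\odot\xi$ is $2\tau\operatorname{Re}(\mathrm j\mu^T\xi)=0$. It is therefore $O(\tau d^2)$, and $x$ is the unique minimizer up to phase for small $\tau$. ∎

### D. Encoding a circuit in a network

From here on, $K$ denotes a constant that depends only on $\beta$ or $N$ and may change from line to line.

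**Equations.** A *system* is a list of equations in $0/1$ variables. Each equation prescribes the sum of $\ell\le5$ variables, with repetitions allowed, to be an integer $\nu\in[0,\ell]$.

A gate $a_3=\mathrm{NAND}(a_1,a_2)$ is equivalent to
$$
a_1+a_2+a_3+a_3+a_4=3,
$$
where $a_4$ is a fresh variable whose value is then determined. A one-term equation fixes the output. Every Boolean circuit thus gives a system whose solutions correspond bijectively to its satisfying inputs.

We pad the number of equations to a prime $q$ by fixing fresh variables, which at most doubles it. Let $H_q$ be the graph on $\mathbb Z_q$ that joins $a$ to $a\pm1$ and, for $a\ne0$, to $a^{-1}$, with loops and repeated edges removed. It has degree at most three, and its second smallest Laplacian eigenvalue is at least an absolute constant $c_0>0$ [15, Sec. 2.2].

**Readings.** Our networks are lossless, with no shunts and unit magnitudes. Hence
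$$
\bar s_i=\mathrm jg_i(x)-\mathrm j\sum_kb_{ik},\qquad g_i(x):=\sum_kb_{ik}\,x_k/x_i .
$$
We specify the readings as values $\tilde g_i$, so that $f(x)=\|P(g(x)-\tilde g)\|^2$.

**Ties.** To *tie* buses $i$ and $k$, join both to a new metered bus $t$ by lines of susceptance one. Set $\tilde g_t=2$, and add $1$ to each of $\tilde g_i$ and $\tilde g_k$. On the torus,
$$
2-\operatorname{Re}g_t(x)=\tfrac12\big(|x_i-x_t|^2+|x_k-x_t|^2\big). \tag{8}
$$
An exact fit therefore has $x_i=x_t=x_k$, and the tie then cancels from the equations at $i$ and $k$.

**Paths.** A *path* has positions $0,1,2,\dots$. Its $m$-th line has a susceptance $b_m$ and a nominal angle $\delta_m$, chosen as follows.

- For (A), use three lines with angles $(\delta,\delta,-2\delta)$ and susceptances $(1,1,-1/(2\cos\delta))$, where $0<5\delta\le\min\{\beta,1\}$.
- For (B), use $N$ unit lines, each with angle $\delta=2\pi/N$.
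- For (C), use $M$ unit lines with angle $\delta$, followed by $M$ with angle $-\delta$. Here $M\ge\max\{3,1/\beta\}$ and $0<2M\delta\le\min\{\beta,1\}$. Position $M$ is unmetered.

All other buses are metered. In (A) and (C), choose $\delta$ with rational sine and cosine.

A path has *orientation* $\chi=\pm1$ if $x_m/x_{m-1}=e^{\mathrm j\chi\delta_m}$ for every $m$. Its ends then have equal voltages. At a metered interior position, its two lines contribute
$$
b_me^{-\mathrm j\chi\delta_m}+b_{m+1}e^{\mathrm j\chi\delta_{m+1}} \tag{9}
$$
to $g$. This equals $1/(2\cos\delta)$ at position 2 in (A), and $2\cos\delta$ in all other cases. It is nonzero and independent of $\chi$.

**Assembly.** For each equation, build a *cell* consisting of a head bus, a tail bus, and one path from head to tail for each of the $\ell$ terms. Give it the readings produced when $\nu$ paths have orientation $+1$ and the rest have $-1$. These readings do not depend on which $\nu$ paths are chosen. Complete the cell by tying its head to its tail.

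Next, tie the heads along the edges of $H_q$. Finally, list the occurrences of each variable, and tie the position-1 buses of consecutive occurrences. All degrees are at most nine, and $n\le Kq$.

**Lemma 8.** *Up to phase, the exact fits correspond bijectively to the solutions of the system, with orientation $+1$ encoding the value $1$. Each exact fit is an operating point in the intended class.*

*Proof.* Every solution gives an exact fit by construction.

Conversely, take an exact fit. By (8), we may normalize all heads and tails to $1$. At a metered interior position,
$$
b_m\frac{x_{m-1}}{x_m}+b_{m+1}\frac{x_{m+1}}{x_m}
$$
equals the nonzero number (9). Two circles with different centers meet in at most two points, so the two orientations give the only solutions for this pair of ratios. Neighboring positions share a line, and $e^{\mathrm j\delta_m}\ne e^{-\mathrm j\delta_m}$, so their orientations agree.

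In (C), this assigns orientations $\chi,\chi'$ to the two halves of a path. Equality of head and tail gives $e^{\mathrm jM\delta(\chi-\chi')}=1$, and hence $\chi=\chi'$. Every path is therefore oriented in all three cases. The imaginary part of each head reading enforces its equation, and the position-1 ties make all occurrences of a variable agree.

It remains to check the classes. In (A), the bus angles lie in $[-2\delta,2\delta]$. The arguments of the numbers $\mathrm jw_{ik}$ belong to $\{0,\pm\delta,\pm2\delta,\pm3\delta,\pi\pm2\delta\}$, so $\Phi\le\pi+5\delta$. In (B), all angles are multiples of $\delta$, so $\Delta\le2\pi-\delta$. In (C), $\Delta\le2M\delta$, and the unmetered fraction is at most $1/(2M-1)\le\beta$. ∎

**Lemma 9.** *There is $c>0$, independent of the system, such that the network is $c$-regular at every exact fit.*

*Proof.* For real $\xi\perp\mathbf 1$, let $\mathcal E=\sum_{\{i,k\}}(\xi_i-\xi_k)^2$. Assign each bus $i$ of a cell to the head $h(i)$ of that cell. Assign each remaining tie bus to the same head as one of its neighbors. The resulting groups are connected and have bounded size, so
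$$
\sum_i(\xi_i-\xi_{h(i)})^2\le K\mathcal E .
$$
If $\xi_{\rm av}$ is the average over the heads, expansion gives $\sum_h(\xi_h-\xi_{\rm av})^2\le2\mathcal E/c_0$. Therefore
$$
\|\xi\|^2\le\|\xi-\xi_{\rm av}\mathbf 1\|^2\le K\mathcal E, \tag{10}
$$
which bounds $\lambda$ from below.

Now let the unit vector $\xi$ attain $\rho$. A metered interior bus $i$ at position $m\ge2$ has degree two. Its two weights differ in argument by $\pm(\delta_m+\delta_{m+1})$ modulo $\pi$, so they are independent over $\mathbb R$. Since $\xi$ is real, its differences across both lines are at most $K|(W\xi)_i|$ in modulus.

Every line of negative susceptance in (A) meets such a bus. So does every line at an unmetered bus in (C). It follows that $\|W\xi\|\le K\rho$, and that the lines of negative susceptance contribute at most $K\rho^2$ to $\mathcal E$. All other lines have susceptance one and line angle at most $\delta$. Hence (2) yields
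$$
\mathcal E\cos\delta\le K(\rho+\rho^2).
$$
Together with (10), this bounds $\rho$ from below. ∎

### E. Hardness of recovery (Theorem 6)

Take a solvable system with $q_0$ equations, and let $a$ be one of its variables. Append $q_0$ equations $a+a_k=1$ with fresh variables $a_k$. Build the network, which has $n\le Kq_0$ buses, and run the algorithm. Its output is within RMSE $c$ of some exact fit.

In that fit, the first line of the path for $a$ has the same signed angle $\chi\delta$ in all $q_0$ appended cells. These lines are disjoint. On each, guess $\chi$ from the sign of the sine of the estimated angle. A wrong guess forces the squared errors at the two ends to sum to at least $\delta^2/2$. If at least half the guesses were wrong, then
$$
\mathrm{RMSE}^2\ge\frac{q_0\delta^2}{4n}\ge\frac{\delta^2}{4K}.
$$
Decrease $c$ so that this is impossible. A majority vote then gives the value of $a$ in some solution.

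Add an equation fixing this value to the original system, and repeat with the next variable. This produces a solution in polynomial time. On an arbitrary system, we impose the algorithm's time bound and check the final assignment. This decides circuit satisfiability, so $\mathrm P=\mathrm{NP}$.

If the original solution is unique, then every network used has a unique exact fit up to phase. An algorithm for that case thus finds the satisfying assignment of any uniquely satisfiable formula in polynomial time. By the theorem of Valiant and Vazirani [16], this implies $\mathrm{NP}=\mathrm{RP}$. ∎

### F. Hardness of certification (Theorem 7)

We reduce from unsatisfiability of a circuit $\Gamma$, and may assume that $\Gamma(0)=0$. Encode the condition "$\Gamma(a)=1$ or $a=0$" as a system. Let $t$ be the variable that carries the output of $\Gamma$, and append $t+t'=1$ with $t'$ fresh.

There is exactly one solution with $t=0$, and it is easy to compute. Take its exact fit $x^0$ as the ground truth. Solutions with $t=1$ exist if and only if $\Gamma$ is satisfiable.

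**The noise.** The path for $t'$ has no ties at interior buses. Its readings at positions 1 and 2 depend on only three angle differences. At orientation $\chi$, their differential therefore has a range $V_\chi\subset\mathbb C^2$ of real dimension at most three. This range contains
$$
(\mathrm je^{-\mathrm j\chi\delta_1},0)\qquad\text{and}\qquad(0,\mathrm je^{\mathrm j\chi\delta_3}),
$$
so $V_{+1}+V_{-1}=\mathbb C^2$.

Choose $r$ with $0<\|r\|\le1$ that is orthogonal to the range at $x^0$ in the real inner product. It cannot also be orthogonal to the other range. Its real and imaginary parts can be taken in the field of the data. Extend $r$ by zero to all buses, and set
$$
\tilde g=g(x^0)+\tau r,\qquad\tau=\tau_0n^{-p},
$$
where $\tau_0\le1$ is a small positive rational constant. With $h(x):=P(g(x)-g(x^0))$, we have
$$
f(x)-f(x^0)=\|h(x)\|^2-2\tau\operatorname{Re}\big(r^*h(x)\big). \tag{11}
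$$

**Satisfiable case.** There is a point $x^1$ with $h(x^1)=0$ at which the path for $t'$ is reversed. By (11), $f(x^1)=f(x^0)$, and the gradient of $f$ at $x^1$ is nonzero. Hence $x^0$ is not a global minimizer.

**Unsatisfiable case.** Suppose that $f(x)\le f(x^0)$. Then (11) gives $\|h(x)\|\le2\tau$, and (8) shows that tied buses differ by at most $4\sqrt\tau$. Normalize one head to $1$. All heads are then within $4n\sqrt\tau\le4\sqrt{\tau_0}$ of $1$. Each cell, considered alone, also matches its noiseless readings to within $K\sqrt{\tau_0}$.

There are finitely many types of cell, each with a compact state space. Given $\omega>0$, we can thus choose $\tau_0\le\omega^2$, independently of $n$, so that on each cell $x$ is within $\omega$ of an exact fit of that cell with head $1$. As in Lemma 8, such a fit orients the paths of the cell and satisfies its equation.

For small $\omega$, the position-1 ties force these orientations to agree across the occurrences of each variable. They therefore form a solution of the system, which must be the one encoded by $x^0$. After a common phase shift,
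$$
x=x^0\odot\exp(\mathrm j\xi),\qquad\xi\perp\mathbf 1,\qquad\|\xi\|_\infty\le K\omega .
$$

Write $h(x)=J\xi+R$, where $J$ is the Jacobian at $x^0$. Lemma 9 gives $\|J\xi\|\ge c\|\xi\|$, and the choice of $r$ gives $\operatorname{Re}(r^*J\xi)=0$. Taylor's theorem and the degree bound give
$$
\|R\|\le K\|\xi\|_\infty\|\xi\|\le K\|\xi\|^2 .
$$
For small $\omega$, substitution into (11) yields
$$
0\ge f(x)-f(x^0)\ge\big[(c-K\omega)^2-K\tau\big]\|\xi\|^2 .
$$
The bracket is positive once $\omega$ and $\tau_0$ are small enough. Hence $\xi=0$, and $x^0$ is a global minimizer.

So $x^0$ minimizes (P) exactly when $\Gamma$ is unsatisfiable. A certificate system as in the statement would therefore place unsatisfiability in NP. ∎
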